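# Pricing Options Without Decoys: Boltzmann Rationality from Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitis (2026) interprets the entropy bonus of reinforcement learning (RL) as an option premium. He prices it with Value IIA: an action's probability is a fixed function, which we call the *link*, of the value lost by removing that action. We ask when options priced this way are substitutes, so that adding one never makes another more valuable or more likely. Value IIA and monotonicity do not guarantee this. Every link generates an agent, for any number of actions, with a well-posed Bellman equation. We prove that among smooth links, only the Boltzmann agent is immune to decoys. It is therefore the only such agent whose policy is a random utility model, and the only one whose value is an expected maximum, whatever the joint law of the noise. The result requires unboundedly large menus. For every $n$, we construct a non-Boltzmann agent that has all three properties on every menu of at most $n$ actions.

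## 1 Introduction

The softmax policy $\pi_a\propto e^{\beta q_a}$ and the soft value $\frac1\beta\mathrm{LSE}(\beta q)=\frac1\beta\log\sum_ae^{\beta q_a}$ are the two halves of entropy-regularized RL. Pitis (2026) derives both from monotonicity and two forms of independence of irrelevant alternatives (IIA). Policy IIA makes the odds of two actions a function of their Q-value difference, which gives softmax by the argument of Luce (1959). Value IIA then determines the value. Following Kreps (1979), the resulting bonus is read as the worth of having options.

That reading has testable content. If options are valuable because the agent will later take the best of them, each is worth less when more alternatives are available. Under Value IIA, this is exactly the classical axiom of *regularity*: enlarging a menu never raises the probability of an action already in it. We ask which option premiums allowed by Value IIA pass this test.

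Regularity is much weaker than Policy IIA. It is an inequality that says nothing about odds, and every random utility model satisfies it. Nevertheless, only the entropy bonus passes.

**Contributions.**

1. A construction (Proposition 3.1). Every link generates exactly one agent. This agent satisfies Pitis's Value IIA and monotonicity axioms for any number of actions.
2. A characterization (Theorem 3.2). For smooth links, regularity, random utility and expected-maximum value are each equivalent to Boltzmann rationality.
3. A matching negative result (Theorem 3.4). No bound on menu size suffices, even if all three properties are assumed together.

## 2 Options, Substitutes, and Decoys

Consider an agent that chooses each action with probability $\tanh(\Delta)$, where $\Delta$ is the value lost by removing it. Offer this agent a good action with Q-value $x\to\infty$ and a poor one with Q-value $0$. The menu is worth $x+o(1)$, so the poor action has probability $1-\tanh(x+o(1))\sim2e^{-2x}$.

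Now add a copy of the poor action. The two copies alone are worth $\operatorname{artanh}\frac12=\frac12\log3$. Together they therefore receive probability $1-\tanh(x-\frac12\log3+o(1))\sim6e^{-2x}$, and each receives about $3e^{-2x}$. Adding a competitor has made the original poor action 50% more likely.

We call such an added action a *decoy*, after the attraction effect of Huber et al. (1982). A decoy differs from the familiar duplicates problem, in which copies gain probability as a group. Here a single action gains, and its marginal value rises as well. No expected maximum of random payoffs behaves this way.

One might hope to avoid decoys by choosing a better link. This succeeds on menus of any bounded size, but on all menus only the exponential link succeeds.

## 3 From Regularity to the Entropy Bonus

### 3.1 Menus and links

A **menu** is a finite set of actions, each with a real Q-value $q_a$. Values may repeat. We write $B+S$ for disjoint union and $B-a$ for removal. Within a menu, a number $x$ denotes one action of that value, and $0^n$ denotes $n$ actions of value $0$. For a function $F$ on menus, let
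$$D_aF(B)=F(B)-F(B-a),\qquad NF(B)=\sum_{a\in B}D_aF(B).$$

An **agent** assigns to each nonempty menu a value $V(B)$ and a distribution $\pi^B$ on $B$, with $V(\{a\})=q_a$. A **link** is an increasing bijection $g:[0,\infty)\to[0,1)$. It is **smooth** if it is $C^2$ with $g'>0$, including at $0$.

**Axiom 1 (Value IIA).** There is a link $g$ such that $\pi^B_a=g(D_aV(B))$ whenever $a\in B$ and $|B|\ge2$.

The Boltzmann agent has the smooth link $g(x)=1-e^{-\beta x}$. Since probabilities sum to one, Axiom 1 implies
$$\sum_{a\in B}g\big(V(B)-V(B-a)\big)=1.\tag{1}$$
This is one equation for each unknown menu value. It is a nonlinear version of the recursion defining the potential of Hart and Mas-Colell (1989).

**Proposition 3.1 (Every link generates an agent).** *For each link, exactly one agent satisfies Axiom 1. Its value is continuous, symmetric and strictly increasing in the Q-values, and it commutes with adding a constant to all of them. Moreover, $V(B)\to V(B-c)$ as $q_c\to-\infty$, and $q_a>q_b$ implies $\pi_a^B>\pi_b^B$.*

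*Proof.* We induct on $|B|\ge2$, carrying along the claim that marginal values are positive. Let $c$ maximize $V(B-c)$, and call the maximum $v^*$. The function $\sigma(v)=\sum_ag(v-V(B-a))$ increases continuously on $[v^*,\infty)$ and tends to $|B|>1$. If $|B|=2$, then $\sigma(v^*)<1$ because $g(0)=0$ and $g<1$. Otherwise,
$$\sigma(v^*)<\sum_{a\ne c}g\big(V(B-c)-V(B-c-a)\big)=1.$$
So (1) has a unique solution, and it exceeds $v^*$. This root is continuous, symmetric, strictly increasing and translation-equivariant in the numbers $V(B-a)$. Hence $V$ inherits these properties. If $q_a>q_b$, then $V(B-a)<V(B-b)$, so $\pi_a^B>\pi_b^B$.

Finally, let $q_c\to-\infty$ for any $c\in B$. Then $V(B)$ decreases to some $v\ge V(B-c)$. If $|B|=2$, the other action's probability tends to $1$, so $D_cV(B)\to0$. Otherwise (1) becomes $g(v-V(B-c))+\sum_{a\ne c}g(v-V(B-c-a))=1$, whose only solution is $v=V(B-c)$. ∎

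### 3.2 Three tests of an option premium

**Axiom 2 (Regularity).** For $a\in B$ and $c\notin B$, we have $\pi_a^{B+c}\le\pi_a^B$.

Because links are increasing, under Axiom 1 regularity is equivalent to diminishing returns:
$$V(B+T+S)-V(B+T)\le V(B+S)-V(B)\qquad(B\ne\emptyset).\tag{2}$$

Two stronger conditions explain why an agent might randomize or value choice. On a menu $\mathcal A$:

- The policy is a **random utility model** if there is a random ranking of $\mathcal A$ such that, for every $B\subseteq\mathcal A$, $\pi^B$ is the law of the top action in $B$.
- The value is an **expected maximum** if there are integrable random variables $U_a$ with $V(B)=\mathbb E\max_{a\in B}U_a$ for every nonempty $B\subseteq\mathcal A$.

In both cases the joint law may depend on $\mathcal A$ and its Q-values in any way.

### 3.3 Main result

**Theorem 3.2 (Only Boltzmann has no decoys).** *Let an agent satisfy Axiom 1 with a smooth link $g$, and put $\beta=g'(0)$. The following are equivalent:*

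- ***(i)*** *The agent satisfies Axiom 2.*
- ***(ii)*** *The policy is a random utility model on every menu.*
- ***(iii)*** *The value is an expected maximum on every menu.*
- ***(iv)*** *$g(x)=1-e^{-\beta x}$, $\pi_a^B\propto e^{\beta q_a}$, and $V(B)=\frac1\beta\mathrm{LSE}(\beta q)$.*

In case (iv), the premium $V-\sum_a\pi_aq_a$ is the entropy bonus $\frac1\beta H(\pi)$.

*Proof.* Given (iv), independent centered Gumbel noise of scale $1/\beta$ gives (ii) and (iii). Condition (ii) implies (i) directly, and (iii) implies (2). We prove that (i) implies (iv) in seven steps.

The argument uses three levels of Q-values: one superior action, many middling actions, and many inferior ones. Steps 1–4 compute the value of such menus. Step 5 turns regularity into a scaling inequality with an exponent $\theta\le1$. Step 6 excludes $\theta<1$, and Step 7 shows that $\theta=1$ forces (iv).

Rescale Q-values so that $g'(0)=1$, and let $f=g^{-1}$. Then $f'(p)=1+O(p)$ on $[0,\frac12]$. The constants $K$ and $O(\cdot)$ may depend on $g$ and on a finite set $\mathcal E\ni0$ of Q-values. We use two elementary averaging facts, proved afterwards as Lemma 3.3.

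**Step 1 (Three estimates).** By symmetry,
$$v_n:=V(0^n)=\sum_{k=2}^nf(1/k)=\log n+c_0+O(1/n)$$
for some constant $c_0$. Put $W_n(S)=V(0^n+S)-v_n$, and let $\pi_S$ be the total probability of $S$ in the menu $0^n+S$. Each zero has probability $(1-\pi_S)/n$, so for $n\ge2$,
$$W_{n-1}(S)-W_n(S)=f\!\left(\tfrac1n\right)-f\!\left(\tfrac{1-\pi_S}n\right).\tag{3}$$
For a single action $x$, write $u_n=u_n(x)=W_n(x)$. In this case $\pi_S=g(u_n)$.

Fix $x_0$ and let $x\le x_0$. Since $u_n\le u_1(x_0)$, equation (3) gives $u_{n-1}\ge(1+c/n)u_n$ for some $c>0$. Hence $u_n=O(n^{-c})$. Substituting back into (3) gives $u_{n-1}/u_n=1+1/n+O(n^{-2}+n^{-1-c})$. Therefore
$$u_n(x)\le K u_1(x)/n\qquad(x\le x_0),\tag{4}$$
with $K$ depending on $x_0$.

If $B$ has values in $\mathcal E$, then $B-a$ contains at least $(|B|-1)/|\mathcal E|$ copies of some value. By (2) and (4),
$$D_aV(B)\le K/|B|\qquad(|B|\ge2).\tag{5}$$

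Finally, fix $u>0$ and put $p=g(u)$. For each $n$, choose $x$ with $u_n(x)=u$. Regularity for a zero action says $(1-p)/n\le(1-g(u_{n-1}))/(n-1)$, that is, $g(u_{n-1})\le p+(1-p)/n$. By (3), $u_{n-1}=u+p/n+O(n^{-2})$. Letting $n\to\infty$ gives $g'(u)p\le1-p$. Thus
$$\theta:=\sup_{u>0}\frac{g'(u)g(u)}{1-g(u)}\in(0,1].\tag{6}$$
In particular, $g'$ is bounded.

**Step 2 (Large menus).** Identify a menu with its counting measure on $\mathcal E$, and write $\delta_q$ for a unit mass at $q$. By (1) and (5), $NV(B)=1+O(1/|B|)$. The same estimate holds for $\log|B|$ in place of $V$.

By Lemma 3.3(a), $V(B)-\log|B|$ is therefore within $K/k$ of its average over $k$-element submenus. For fixed $k$, this average converges when $|B|\to\infty$ and $B/|B|$ converges. Since $k$ is arbitrary, $V(B)-\log|B|$ converges too. Hence the limit
$$\Psi(\mu):=\lim_n\,[V(B_n)-v_n]\qquad\text{for }B_n/n\to\mu\ne0$$
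exists and depends only on $\mu$. It satisfies
$$\Psi(r\mu)=\Psi(\mu)+\log r,\qquad\Psi(\delta_q)=q,\qquad0\le\Psi(r\delta_0+m\delta_q)-\Psi(m\delta_q)\le Kr/m,\tag{7}$$
where the last bound follows from (5).

**Step 3 (One superior action).** Fix $\bar u>0$ and define $\tau(u)=\int_{\bar u}^udt/g(t)$. This is an increasing bijection $(0,\infty)\to\mathbb R$. Choose $x_n$ with $u_n(x_n)=\bar u$. By (4), $x_n\to\infty$. For menus with values in $\mathcal E$, let
$$Y_n(B)=V(B+x_n)-V(B),\qquad I_n(B)=\tau(Y_n(B))+V(B).$$
We show that $I_n$ is asymptotically constant.

Let $d_a=Y_n(B-a)-Y_n(B)=D_aV(B)-D_aV(B+x_n)$. By (2) and (5), $0\le d_a\le K/|B|$. Subtracting (1) for $B+x_n$ from (1) for $B$ gives
$$g(Y_n(B))=\sum_{a\in B}\big[g(D_aV(B))-g(D_aV(B)-d_a)\big].$$
Hence $\sum_ad_a=g(Y_n(B))\,(1+O(1/|B|))$. Since $g'$ is bounded, $\tau(y+d)-\tau(y)=\frac d{g(y)}\big(1+O(\frac d{g(y)})\big)$. Combining these estimates with $NV=1+O(1/|B|)$ gives, uniformly in $n$,
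$$NI_n(B)=O\!\left(\frac1{|B|\,g(Y_n(B))}\right).$$

For a fixed menu $B$, we have $Y_n(B)=x_n-V(B)+o(1)$. Since $\tau'\to1$ at infinity, $I_n(B)-\tau(x_n)\to0$. Also, $Y_n$ only increases on passing to submenus. Lemma 3.3(a) thus gives $I_n(B_n)-\tau(x_n)\to0$ whenever $|B_n|\to\infty$ and $Y_n(B_n)$ is bounded away from $0$. Taking $B_n=0^n$ shows that $\tau(x_n)-v_n\to0$. So for all such sequences,
$$\tau(Y_n(B_n))+V(B_n)-v_n\to0.\tag{8}$$

Suppose now that $B_n/n\to\mu\neq0$. We check that $Y_n(B_n)$ is bounded away from $0$. Choose $u>0$ with $\tau(u)<-\Psi(\mu)$, and suppose $Y_n(B_n)<u$ along a subsequence. Take a minimal nonempty $B_n'\subseteq B_n$ with $Y_n(B_n')<u$. Then $|B_n'|\to\infty$ because $x_n\to\infty$, and $Y_n(B_n')\to u$ because $d_a\le K/|B_n'|$. Applying (8) to $B_n'$ gives $\tau(u)\ge-\Psi(\mu)$, a contradiction.

Thus (8) applies to $B_n$, and
$$V(B_n+x_n)-v_n\to w(\Psi(\mu)),\qquad\text{where }w(y):=y+\tau^{-1}(-y).$$
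Differentiation gives $w'(0)=1-g(\bar u)$ and $w''(0)=g'(\bar u)g(\bar u)$. Passing to the limit in (2), we find that for all finitely supported measures $0\le\nu\le\nu'$,
$$A\mapsto w\big(\Psi(A\delta_0+\nu')\big)-w\big(\Psi(A\delta_0+\nu)\big)\quad\text{is non-increasing on }(0,\infty).\tag{9}$$

**Step 4 (Many inferior actions).** Let $S$ have values in $\mathcal E$. Write $S^L$ for the same menu with all values lowered by a large number $L$, and define $\nu^L$ likewise. In this step, constants do not depend on $L$. Put
$$\epsilon=1-g(L),\qquad\Lambda_L(y)=\frac{1-g(L-y)}{\epsilon},\qquad W_n^L(S)=W_n(S^L).$$
By (6),
$$\Lambda_L(0)=1,\qquad0\le(\log\Lambda_L)'(y)\le\theta/g(L-y)\quad(y<L).\tag{10}$$

For $q\in\mathcal E$, equation (1) gives $g(u_1(q-L))\le1-g(L-q)\le K\epsilon$. By (2) and (4),
$$0\le D_cW_n^L(S)\le K\epsilon/n.\tag{11}$$
Hence $\pi_{S^L}=NW_n^L(S)+O(\epsilon^2|S|/n^2)$ and $\pi_{S^L}\le K\epsilon|S|/n$. Set $\alpha_n=n/f'(1/n)=n+O(1)$. A Taylor expansion of (3) gives
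$$W^L_{n-1}=\Big(1+\frac N{\alpha_n}\Big)W^L_n+e_n,\qquad|e_n(S)|\le K\epsilon^2\Big(\frac{|S|}{n^3}+\frac{|S|^2}{n^4}\Big).$$

Let $S_t$ keep each action of $S$ independently with probability $t$. Let $\xi_2,\xi_3,\dots$ be independent, with $\xi_j$ having density $\alpha_jt^{\alpha_j-1}$ on $(0,1)$. Lemma 3.3(b) inverts the recursion, giving $W_n^L(S)=\mathbb E(W_{n-1}^L-e_n)(S_{\xi_n})$. Iterating,
$$W_n^L(S)=\mathbb EW_1^L(S_{\xi_2\cdots\xi_n})-\sum_{k=2}^n\mathbb Ee_k(S_{\xi_k\cdots\xi_n}).$$
For $i=1,2$, we have $\mathbb E\xi_j^i=\alpha_j/(\alpha_j+i)=1-i/j+O(j^{-2})$. So $\mathbb E(\xi_k\cdots\xi_n)^i$ is of order $(k/n)^i$. If $|S|\le rn$, the error sum is at most $K\epsilon^2(r+r^2)\sum_kk^{-2}$, uniformly in $n$.

The product $\xi_2\cdots\xi_n$, divided by its mean, is an $L^2$-bounded martingale. Its mean times $n$ converges to a positive constant. Hence $n\xi_2\cdots\xi_n\to\Xi$ almost surely and in $L^2$, where $\Xi\ge0$ and $\mathbb E\Xi>0$.

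Let $M(\nu)$ be a random menu with independent Poisson counts of means $\nu(q)$. If $S/n\to\nu$, then $S_{\xi_2\cdots\xi_n}$ converges in law to the mixed Poisson menu $M(\Xi\nu)$, with sizes bounded in $L^2$. Using (11), we obtain for each fixed $\nu$
$$\Psi(\delta_0+\nu^L)=\mathbb EW_1^L(M(\Xi\nu))+O(\epsilon^2).\tag{12}$$

**Step 5 (A scaling inequality).** By (10) and Arzelà–Ascoli, $\Lambda_L$ converges locally uniformly along some sequence $L\to\infty$. Call any such limit $\Lambda$ a *profile*. Every profile is positive, and $e^{-\theta y}\Lambda(y)$ is non-increasing.

For nonempty $S$, equation (1) for the menu $0+S^L$ reads
$$\sum_{c\in S}g\big(D_cW_1^L(S)\big)=\epsilon\,\Lambda_L\big(V(S)-W_1^L(S)\big).$$
By (11) and induction on $|S|$, we get $W_1^L/\epsilon\to\Phi$ along the sequence, where
$$\Phi(\emptyset)=0,\qquad N\Phi(S)=\Lambda(V(S)).\tag{13}$$
By (2) and (11), $\Phi$ is subadditive, with increments in $[0,K]$. Dominated convergence in (12) gives
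$$\Psi(\delta_0+\nu^L)/\epsilon\to\chi(\nu):=\mathbb E\Phi(M(\Xi\nu)).$$
The function $\chi$ is non-decreasing. It is $C^1$ along rays, because $\Phi$ has bounded increments and $\mathbb E\Xi<\infty$.

Fix $\nu\le\nu'$ and let $d(r)=\chi(r\nu')-\chi(r\nu)\geq0$. Apply (9) to $\nu^L$ and $\nu'^L$, use the first identity in (7), divide by $\epsilon$, and pass to the limit. This shows that $w'(\log A)\,d(1/A)$ is non-increasing in $A$. Differentiating at $A=1$ gives $d'(1)\ge d(1)\,w''(0)/w'(0)$.

Taking the supremum over $\bar u$ yields $d'(1)\ge\theta d(1)$. Replacing $\nu,\nu'$ by $r\nu,r\nu'$ gives $rd'(r)\ge\theta d(r)$. Thus, for every profile,
$$r\mapsto r^{-\theta}\big[\chi(r\nu')-\chi(r\nu)\big]\quad\text{is non-decreasing.}\tag{14}$$

We claim that $e^{\theta y}$ is itself a profile. Take any profile $\Lambda$. By (13), $\Phi(0^m)=\sum_{k\le m}\Lambda(v_k)/k$. If $e^{-\theta y}\Lambda(y)\to0$ as $y\to\infty$, then $\Phi(0^m)=o(m^\theta)$. Jensen's inequality then gives $\chi(r\delta_0)=o(r^\theta)$. This contradicts (14) with $\nu=0$, since $\chi(\delta_0)>0$.

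So $e^{-\theta y}\Lambda(y)$ has a positive limit, and $\Lambda(y+j)/\Lambda(j)\to e^{\theta y}$ locally uniformly as $j\to\infty$. Each function $\Lambda(\cdot+j)/\Lambda(j)$ is a profile, being the limit of $\Lambda_{L-j}$. A diagonal sequence proves the claim. From now on, $\Lambda(y)=e^{\theta y}$.

**Step 6 (The exponent is one).** Suppose $\theta<1$. By (13) and differentiation of the Poisson weights,
$$t\frac d{dt}\mathbb E\Phi(M(t\nu))=\mathbb EN\Phi(M(t\nu))=\mathbb Ee^{\theta V(M(t\nu))},$$
where the empty menu contributes $0$. Monotonicity of $V$ gives $e^{V(S)}\le K|S|$, so the right side is at most $Kt^\theta$. By Step 2 and uniform integrability, it is asymptotic to $t^\theta e^{\theta(\Psi(\nu)+c_0)}$ as $t\to\infty$. Integrating in $t$ and averaging over $\Xi$ gives
$$\lim_{r\to\infty}r^{-\theta}\chi(r\nu)=\kappa e^{\theta\Psi(\nu)},\qquad\kappa:=e^{\theta c_0}\,\mathbb E\Xi^\theta/\theta>0.$$
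Define the shortfall $\rho(\nu)=\kappa e^{\theta\Psi(\nu)}-\chi(\nu)$. Comparing $r=1$ with $r\to\infty$ in (14) shows that **$\rho$ is non-decreasing in $\nu$**.

We need two further facts about $\rho$. First, $\rho(r\delta_0)\ge\kappa r^\theta-Kr$, so we can fix a small $r>0$ with $\rho(r\delta_0)>0$.

Second, $\rho(m\delta_0)\le K_0$ for all $m$, with $K_0$ depending only on $g$. Indeed, since $\sum_jj^{\theta-2}<\infty$,
$$\Phi(0^k)=\sum_{j\le k}e^{\theta v_j}/j=e^{\theta c_0}k^\theta/\theta+O(1).$$
For a Poisson variable $X$ of mean $t$, Jensen's inequality gives
$$\mathbb EX^\theta=t\,\mathbb E(X+1)^{\theta-1}\ge t(t+1)^{\theta-1}\ge t^\theta-1.$$
Hence $\chi(m\delta_0)\ge\kappa m^\theta-K_0$, as required.

Shifting all Q-values by $q$ multiplies $\Phi$ by $e^{\theta q}$, so $\rho(m\delta_q)\le K_0e^{\theta q}$. Using the monotonicity of $\rho$, then that of $\chi$, and then (7),
$$\begin{aligned}0<\rho(r\delta_0)&\le\rho(r\delta_0+m\delta_q)\\&\le\rho(m\delta_q)+\kappa\big[e^{\theta\Psi(r\delta_0+m\delta_q)}-e^{\theta\Psi(m\delta_q)}\big]\\&\le K_0e^{\theta q}+O_q(m^{\theta-1}).\end{aligned}$$
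Letting $m\to\infty$ and then $q\to-\infty$ gives a contradiction. Hence $\theta=1$.

**Step 7 (Log-sum-exp).** Now $\Phi(\{c\})=e^{q_c}$, so subadditivity gives $\Phi(S)\le\sum_{c\in S}e^{q_c}$. On the other hand, (14) gives
$$\mathbb E\Phi(M(\Xi\nu))=\chi(\nu)\ge\lim_{r\downarrow0}\frac{\chi(r\nu)}r=\mathbb E\Xi\sum_q\nu(q)e^q=\mathbb E\sum_{c\in M(\Xi\nu)}e^{q_c}.$$
Every menu with values in the support of $\nu$ has positive probability. Hence $\Phi(S)=\sum_ce^{q_c}$ for every $S$. By (13), $e^{V(S)}=N\Phi(S)=\sum_ce^{q_c}$.

Finally, put $G(p)=g(-\log(1-p))$. Equation (1) now says that $\sum_aG(p_a)=1$ for every positive probability vector with at least two entries. Comparing $(p,p',1-p-p')$ with $(p+p',1-p-p')$ shows that $G$ is additive. It is continuous and $G(\frac12)=\frac12$, so $G(p)=p$. This gives (iv). ∎

It remains to record the averaging facts. The second is the usual diagonal calculation for the multilinear extension of Owen (1972).

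**Lemma 3.3 (Averaging).** *Let $F$ be a function on the submenus of $B$.*

*(a) Let $1\le k\le|B|$, and suppose $|NF(C)|\le K/|C|$ whenever $|C|>k$. Then $F(B)$ is within $K/k$ of the average of $F$ over $k$-element submenus.*

*(b) For $\alpha>0$, we have $F(B)=\int_0^1t^{\alpha-1}\,\mathbb E[(N+\alpha)F(B_t)]\,dt$.*

*Proof.* (a) Removing a uniformly random action from $C$ lowers $F$ by $NF(C)/|C|$ in expectation, and $\sum_{j>k}j^{-2}\le1/k$.

(b) Since $t\frac d{dt}\mathbb EF(B_t)=\mathbb ENF(B_t)$, the integrand is the derivative of $t^\alpha\mathbb EF(B_t)$. ∎

### 3.4 No bounded menu size suffices

Pitis (2026, Theorem 3.1) needs only three actions: in our notation, Policy IIA, Value IIA and monotonicity on three actions force $g(x)=1-e^{-\beta x}$. Theorem 3.2 has no analogue with a fixed number of actions.

**Theorem 3.4 (Small menus do not identify Boltzmann).** *For each $n\ge3$, there is a smooth, non-exponential link with the following property. On every menu of at most $n$ actions, whatever the Q-values, the agent's policy is a random utility model and its value is an expected maximum.*

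By the result just quoted, this agent's policy already differs from softmax on menus of at most three actions.

*Proof.* Take
$$g(x)=G_\epsilon(1-e^{-x}),\qquad G_\epsilon(p)=p+\epsilon h(p),\qquad h(p)=p\log\frac{1+\eta}{p+\eta}.$$
We choose $\eta\in(0,1)$ small and then $\epsilon>0$ small. Since $h(0)=h(1)=0$, this is a smooth link. It is not exponential, because its tail would force $\beta=1$ and $h\not\equiv0$.

Fix a menu $\mathcal A$ with $|\mathcal A|\le n$. Put $z_a=e^{q_a}$ and $z_S=\min_{a\in S}z_a$. Let $Z_\epsilon=e^V$, with $Z_\epsilon(\emptyset)=0$, so that $Z_0(B)=\sum_{a\in B}z_a$. For disjoint $S,T$, define
$$\Delta_SF(T)=\sum_{S'\subseteq S}(-1)^{|S'|}F(T+S').$$
Constants may depend on $n$ and $\eta$, but not on $z$ or $\epsilon$.

**Step 1 (A uniform expansion).** Extend $h$ to a smooth, compactly supported function on $\mathbb R$. For $k\ge2$ and nonzero $y\in\mathbb R^k_{\ge0}$, the equation $\sum_aG_\epsilon(1-y_a/Z)=1$ has a unique positive root $Z$. By the implicit function theorem, this root is smooth in $(\epsilon,y)$ for small $\epsilon$. It is homogeneous of degree one in $y$, so its $j$-th derivatives in $y$, and their $\epsilon$-derivatives, are $O(|y|^{1-j})$.

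By (1), $Z_\epsilon(B)$ is this root at $y_a=Z_\epsilon(B-a)$. Induction and the chain rule give, for $i\le2$,
$$\partial_\epsilon^iZ_\epsilon(B)=O(Z_0(B)),\qquad\partial_\epsilon^i\partial_{z_a}Z_\epsilon(B)=O(1).\tag{15}$$
Sending $z_a\to0$ deletes $a$. Thus, with $\dot Z=\partial_\epsilon Z_\epsilon|_{\epsilon=0}$,
$$D_aZ_\epsilon=z_a(1+O(\epsilon)),\qquad\Delta_SZ_\epsilon(T)=\epsilon\Delta_S\dot Z(T)+O(\epsilon^2z_S)\quad(|S|\ge2).\tag{16}$$

**Step 2 (The first-order term).** Differentiating (1) in $\epsilon$ gives $(N-1)\dot Z=-J$, where $J(B)=Z_0(B)\sum_{a\in B}h(z_a/Z_0(B))$. We have $\Delta_SN=(N+|S|)\Delta_S$. So for $|S|\ge2$, Lemma 3.3(b) gives
$$-\Delta_S\dot Z(T)=\int_0^1t^{|S|-2}\,\mathbb E\Delta_SJ(T_t)\,dt.\tag{17}$$
Since $h(p)-ph'(p)=p^2/(p+\eta)\in[p-\eta,p]$, the derivative $\partial J/\partial z_a$ is within $n\eta$ of $1+h'(z_a/Z_0)$. Also,
$$h'(1/y)=\text{const}-\int_0^\infty e^{-ty}m(t)\,dt,\qquad m(t)=\frac{1-e^{-t/\eta}}t+\frac{e^{-t/\eta}}\eta\ge\frac{1-e^{-t}}t.$$
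Choose $a\in S$ with $z_a=z_S$, and integrate over the weight of $a$. This gives
$$\Delta_SJ(T)\ge\int_0^{z_a}\!\!\int_0^\infty e^{-t(1+Z_0(T)/s)}\prod_{b\in S-a}\big(1-e^{-tz_b/s}\big)\,m(t)\,dt\,ds-n2^n\eta z_S.$$
The double integral is nonnegative. For $T=\emptyset$, it is at least $z_S\int_0^\infty e^{-t}(1-e^{-t})^n\,dt/t$.

In (17), the menu $T_t$ is empty with probability at least $(1-t)^n$. We can therefore choose $\eta$, depending only on $n$, so that $-\Delta_S\dot Z(T)\ge2cz_S$ for some $c>0$. By (16), for small $\epsilon$,
$$-\Delta_SZ_\epsilon(T)\ge c\epsilon z_S\qquad(|S|\ge2).$$

**Step 3 (Expected maximum).** For nonempty $C\subseteq\mathcal A$, put $\omega_C=-\Delta_CZ_\epsilon(\mathcal A\setminus C)$. Then $\omega_{\{a\}}\ge z_a/2$, and $\omega_C\ge c\epsilon z_C$ for $|C|\ge2$. Möbius inversion gives $Z_\epsilon(B)=\sum_{C\cap B\ne\emptyset}\omega_C$.

We use the common-shock construction of Marshall and Olkin (1967). Let $X_C$ be independent exponential variables of rates $\omega_C$. Put $U_a=-\log\min_{C\ni a}X_C-\gamma_E$, where $\gamma_E$ is Euler's constant. Then $\mathbb E\max_{a\in B}U_a=\log Z_\epsilon(B)=V(B)$.

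**Step 4 (Random utility).** By Falmagne (1978), the policy is a random utility model exactly when, for each $a$, the function $T\mapsto\pi_a^{T+a}$ has all its differences $\Delta_S$ nonnegative. This function is $p_\epsilon+\epsilon h(p_\epsilon)$, where
$$p_\epsilon(T)=\frac{D_aZ_\epsilon(T+a)}{Z_\epsilon(T+a)}=\Pr(U_a>U_b\text{ for all }b\in T).$$
Fix $S\ne\emptyset$ and write $Z=Z_0(T+a)$, so that $Z_\epsilon(T+a)\le2Z$. The difference $\Delta_Sp_\epsilon(T)$ is the probability that $a$ strictly beats every action of $T$ and none of $S$.

This event occurs if $X_{S+a}$ is the smallest of the shocks $X_C$ with $C$ meeting $T+a$. It also occurs if $X_{\{a\}}$ is the smallest of them and $X_{\{b\}}<X_{\{a\}}$ for every $b\in S$. These two cases give, respectively,
$$\Delta_Sp_\epsilon(T)\ge\frac{c\epsilon z_{S+a}}{2Z}$$
and
$$\Delta_Sp_\epsilon(T)\ge\frac{z_a}2\int_0^\infty e^{-2tZ}\prod_{b\in S}\big(1-e^{-tz_b/2}\big)\,dt\ge4^{-n}\Delta_Sp_0(T).$$

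For $1\le k\le n$, the $k$-th derivative of $h(z_a/Z)$ in $Z$ is $O(z_a/Z^{k+1})$. Hence $|\Delta_Sh(p_0)|\le K\Delta_Sp_0$.

By (15) and (16), on supersets of $T$ the function $h(p_\epsilon)-h(p_0)$ is $O(\epsilon z_a/Z)$, and its derivatives in $z_b$, $b\in S$, are $O(\epsilon/Z)$. Its difference $\Delta_S$ at $T$ is therefore $O(\epsilon z_{S+a}/Z)$.

Combining these bounds gives $|\Delta_Sh(p_\epsilon)|\le K\Delta_Sp_\epsilon$. Thus $\Delta_S(p_\epsilon+\epsilon h(p_\epsilon))\ge0$ for small $\epsilon$. ∎

## 4 Consequences for Reinforcement Learning

### 4.1 Convergence does not select a link

Consider a finite Markov decision process with discounts $0\le\gamma(s,a)\le\bar\gamma<1$. For a vector $v$ of state values, let $(\mathcal T_gv)(s)$ be the value of the menu with Q-values $R(s,a)+\gamma(s,a)\,\mathbb E[v(s')]$.

**Proposition 4.1.** *For every link $g$, the operator $\mathcal T_g$ is a $\bar\gamma$-contraction in the sup norm.*

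*Proof.* By Proposition 3.1, $V$ is monotone and commutes with adding constants, so it is non-expansive. The map from $v$ to Q-values is $\bar\gamma$-Lipschitz. ∎

Each link thus defines a convergent generalized value iteration in the sense of Littman and Szepesvári (1996). Among smooth links, regularity is what singles out the soft Bellman equation.

### 4.2 Other exploration rules cannot be repriced

A policy might fail Value IIA with its customary value function and satisfy it with another. For regular policies, Theorem 3.2 rules this out.

**Corollary 4.2.** *Let $\pi$ be a regular choice rule on all finite menus. Some value function makes $\pi$ satisfy Axiom 1 with a smooth link if and only if $\pi$ is Boltzmann.*

This covers perturb-and-maximize rules with arbitrarily correlated noise, including Thompson sampling and softmax with a random temperature. It also covers policies obtained from a fixed strictly convex separable regularizer, which are regular (Fudenberg et al., 2015).

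## 5 Discussion

### 5.1 Related characterizations

| Assumed with Value IIA | Menu sizes | Conclusion |
|---|---|---|
| Policy IIA and monotonicity (Pitis, 2026) | Up to three | Boltzmann |
| Monotonicity (Proposition 3.1) | All | Every link occurs |
| Smoothness, random utility and expected maximum (Theorem 3.4) | Up to any fixed $n$ | Other links occur |
| **Smoothness and regularity (Theorem 3.2)** | **All** | **Boltzmann** |

The closest work is Pitis (2026), which introduced Value IIA. Theorem 3.2 weakens his Policy IIA to regularity, at the cost of assuming smoothness and using all menu sizes.

Other characterizations restrict the policy more directly. Yellott (1977) combines independent, identically distributed additive noise with Luce's axiom or with invariance under replication of the menu. Our use of replicated menus follows his, but we assume no invariance. Fudenberg et al. (2015) combine an additive regularizer with IIA. Sandomirskiy et al. (2026) obtain logit and its mixtures from consistency across separable decisions. Feng et al. (2015) study substitutability when the policy is the gradient of a convex value, which Axiom 1 does not assume.

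Value IIA also says that an option's share suffices to determine the gain from introducing it. This property of constant-elasticity demand underlies the variety formula of Feenstra (1994). Theorem 3.2 can be read as a converse for discrete choice.

### 5.2 Normative assessment

Regularity is easier to defend than Policy IIA. A designer may accept that a new action changes the odds between old ones, yet object if it makes a poor action more likely outright. For an agent whose action set can grow, that objection and smooth Value IIA determine everything except the temperature.

The same result limits the scope of Value IIA. A designer who leaves softmax for another regular rule, for example to handle similar actions, must give up smooth Value IIA too.

### 5.3 Limitations and open questions

**Smoothness.** Theorem 3.2 assumes a $C^2$ link with positive, finite slope. We do not know whether a link with infinite slope at zero can be regular on all menus.

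Some nondegeneracy is needed if Value IIA is read backward, with value loss a function of probability. Let $V=\max_aq_a$, and run a logit choice between the two best actions, breaking ties at random. This rule is regular. Removing an action of probability $p$ costs $\max\{0,\log\frac p{1-p}\}$, a function that is not the inverse of a link.

**The size of a decoy.** Theorem 3.4 excludes a universal bound on the smallest menu with a decoy. Our proof also gives no bound in terms of the link's distance from an exponential.

### 5.4 Conclusion

Value IIA admits an infinite-dimensional family of option premiums, each with a convergent Bellman equation. Among those with smooth links, the entropy bonus is the only one under which options are always substitutes.
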